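# Noise-adaptive online Newton method for time-varying time series prediction

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study online prediction of an autoregressive integrated moving average (ARIMA) process whose coefficients move along a path of length $V$ over $T$ rounds. The best known dynamic regret, $\tilde O(1+T^{1/3}V^{2/3})$, is optimal for the least favorable noise. We give a polynomial-time method that always attains this rate and improves on it when the noise permits, without knowing $V$ or the noise law. If the noise puts mass of order $\delta^\kappa$ within distance $\delta$ of an unknown endpoint, with $1\le\kappa<2$, the regret is $\tilde O(1+T^{(\kappa-1)/(\kappa+1)}V^{2/(\kappa+1)})$, even when the law is otherwise adversarial. For uniform noise it is $\tilde O(1+V)$. A lower bound shows that the method is optimal in $T$ and $V$, up to logarithms, for each bounded log-concave noise law. An inefficient extension is optimal for each density that satisfies a Hellinger growth condition, when $V\ge1$.

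## I. Introduction

A forecaster of a drifting time series must decide how much of the past to trust. Old samples help to remove noise, but they were produced by coefficients that have since moved. Dynamic regret measures the cost of this conflict. Ding, Yuan, and Jovanović [1] applied this criterion to ARIMA models. Their discounted online Newton step has regret of order $\max\{\log T,\sqrt{TV}\}$, where $V$ is a path length. General results for exp-concave losses have since lowered the rate to $\tilde O(1+T^{1/3}V^{2/3})$, which is minimax optimal [2]–[6].

That optimality concerns the worst noise law. Under smooth noise, detecting a shift of size $\delta$ takes about $\delta^{-2}$ samples. Under uniform noise, which is used in the experiments of [1], about $\delta^{-1}$ samples suffice. We ask whether a forecaster can turn this into a better regret exponent when the noise is unobserved, its law is unknown, and the coefficients may jump.

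**Our contribution:** We bound the dynamic regret by a functional of the noise (Theorem 1). The bound never exceeds $\tilde O(1+T^{1/3}V^{2/3})$ and can be as small as $\tilde O(1+V)$. It allows martingale-difference noise and needs no excitation condition. We prove a lower bound for every fixed noise law, which matches for all log-concave laws (Theorem 2). Finally, we attain this lower bound for a wide class of other densities, including those with jumps inside their support, by learning the noise shape while tracking (Theorem 3).

**Related work:** Online ARMA and ARIMA prediction through long autoregressions originates in [7], [8]. The rate $T^{1/3}V^{2/3}$ for exp-concave losses is due to Baby and Wang [2]. Its dimension dependence was improved in [3]–[5] and settled in [6]. These bounds do not improve with the shape of the noise.

Faster estimation under irregular noise is well known in statistics. The closest results are those of Gruber and Jirak [9] for time-varying AR(1) processes and of Jirak, Meister, and Reiß [10] for regression with one-sided errors. Both estimate a Hölder-smooth function, and for $1\le\kappa<2$ our exponent of $T$ corresponds to their Lipschitz case. For a fixed parameter, see [11] on set-membership identification and [12], [13] on location estimation at Hellinger rates. Offline regression with an unknown error law is treated in [14]. Our problem is sequential, has a moving-average part, and constrains only the total movement of the coefficients.

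We borrow several techniques. Our trackers combine the online Newton step [15] with selective ellipsoid updates [16] and abstention [17]. They are aggregated by defensive forecasting [18]. Theorem 3 uses robust Hellinger tests in the tradition of Le Cam and Birgé; see [14], [19]. The comparison of threshold tests with Hellinger distance follows the idea of [20], [12].

**Paper outline:** Section II sets up the problem. Section III gives the method and the three theorems. Section IV proves Theorem 1, Section V works out examples, and Section VI concludes. The remaining proofs are in the Appendix.

## II. Online ARIMA Prediction

Section II-A fixes the model, and Section II-B defines the regret.

### A. ARIMA Model

Let $Y_t=\nabla^dX_t$ be the $d$th difference of the observed series, so that $X_t=Y_t+\sum_{k=0}^{d-1}\nabla^kX_{t-1}$. The model is

$$Y_t=\mu_t+\epsilon_t,\qquad \mu_t=\sum_{i=1}^p\alpha_t^iY_{t-i}+\sum_{j=1}^q\beta_t^j\epsilon_{t-j},\tag{1}$$

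with $Y_t=\epsilon_t=0$ for $t\le0$. The integers $p,q\ge1$ are known upper bounds on the orders, and $T\ge2$. The coefficients are deterministic and unknown. They satisfy

$$\sum_{t=2}^TV_t\le V,\qquad V_t:=\|\alpha_t-\alpha_{t-1}\|_1+\|\beta_t-\beta_{t-1}\|_1.\tag{2}$$

We write $\mathcal F_t$ for the history up to time $t$ and $\mathbb E_t$ for expectation given $\mathcal F_t$.

### B. Online ARIMA Prediction

At time $t$ the forecaster chooses $a_t\in[-1,1]$ and predicts $\hat X_t=a_t+\sum_{k<d}\nabla^kX_{t-1}$. It then observes $X_t$. Let $\ell_t(a)$ be the loss of choosing $a$, and let $\bar\ell_t(a)=\mathbb E_{t-1}\ell_t(a)$. The dynamic regret is

$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(\bar\ell_t(a_t)-\min_{|a|\le1}\bar\ell_t(a)\Big).\tag{3}$$

The benchmark knows the coefficients, the past noise, and the noise law. Under Assumption 1 below, $|\mu_t|\le1$. So the benchmark is at least as good as the generating model, which is the comparator in the proofs of [1].

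The path length in [1] is that of the minimizers of the realized losses. It can be linear in $T$ even for a constant model. For example, with white noise, one lag, and quadratic loss, the minimizer is the clipped ratio $Y_t/Y_{t-1}$. We use (2), which vanishes for a constant model.

## III. Main Results

Section III-A describes the method, and Section III-B states its guarantees.

### A. Noise-Adaptive Online Newton Method

Let $\xi$, $L$, and $\rho$ be the constants of Assumptions 1 and 2 below. Set

$$D=\frac{p+1}{\xi},\quad m=q\Big\lceil\frac{\log(2DT)}{\xi}\Big\rceil,\quad n=p+m+1,\quad K=4n\log\big(17(D+2)T\big).$$

The regressors are $z_t=(Y_{t-1},\dots,Y_{t-p-m})$ and $x_t=(z_t,1)\in\mathbb R^n$. The set of scales is $\mathcal D=\{1,\frac12,\dots,2^{-J}\}$, where $J=\lceil\frac12\log_2T\rceil$.

A *tracker* is a rule that, before seeing $Y_t$, either outputs a number $g_t$ or stays silent. Its task is to follow $\mu_t$ up to a constant bias. A second layer learns the bias.

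**Newton trackers.** Fix $\delta\in\mathcal D$ and put $\sigma=\delta/(2400K)$. There is one tracker for each of the following *scores* $(\psi,\gamma,v)$.

- The linear score: $\psi(y)$ is $y/2$ clipped to $[-1,1]$, $\gamma=\sigma/2$, and $v=1$.
- The threshold scores: $\psi(y)=\tau-\mathbf 1\{y\le0\}$ with $\tau\in\{\frac1T,\dots,\frac{T-1}T\}$, $v=\min\{\tau,1-\tau\}$, and $\gamma$ a power of two in $[\frac1{2T},v]$.

Let $\eta=\gamma/(32Kv)$. At every time the tracker starts a new copy of the following recursion, from $\hat\theta=0$ and $P=I/(4(D+2)^2)$.

A copy computes $w_t=(x_t^\top P_t^{-1}x_t)^{1/2}$. If $w_t\le\delta/4$, it is *confident* and keeps its state. Otherwise, after seeing $Y_t$, it updates:

$$\begin{aligned}
\psi_t&=\psi(Y_t-\hat\theta_t^\top x_t),&\lambda_t&=8K\eta^2(v+\psi_t^2),\\
P_{t+1}&=P_t+\lambda_t\frac{x_tx_t^\top}{w_t^2},\qquad&\hat\theta_{t+1}&=\hat\theta_t+\eta\psi_t\frac{P_{t+1}^{-1}x_t}{w_t}.
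\end{aligned}\tag{4}$$

The tracker outputs $\hat\theta_t^\top x_t$ from its most recently started confident copy. It is silent if there is none.

**Aggregation.** A *bettor* $b$ consists of a tracker, an offset $o\in2^{-J}\mathbb Z\cap[-3,3]$, and a scale $\delta\in\mathcal D$. Let $\mathcal B$ be the set of bettors. The guess $\tilde g_t$ of a bettor is $g_t+o$ clipped to $[-1,1]$. Its stake against a forecast $a$ is

$$S_t^b(a)=\operatorname{sign}(a-\tilde g_t)\,\min\big\{\delta,\ (|a-\tilde g_t|-2\delta)_+\big\}.\tag{5}$$

The stake is zero when the tracker is silent.

---

**Algorithm 1** Noise-Adaptive Online Newton Step

1. **Input:** $(p,d,q)$, $\xi$, $L$, $\rho$, $T$.
2. **Initialization:** $\zeta=\frac18\min\{\frac1{8L},\rho\}$, and $W_1^b=1$ for all $b\in\mathcal B$.
3. **for** $t=1,\dots,T$ **do**
4. &emsp;Let $a_t$ be the smallest root in $[-1,1]$ of $\sum_bW_t^bS_t^b(a)=0$.
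5. &emsp;Predict $\hat X_t=a_t+\sum_{k<d}\nabla^kX_{t-1}$ and observe $X_t$.
6. &emsp;Set $W_{t+1}^b=W_t^b\big(1+\zeta S_t^b(a_t)\ell_t'(a_t)\big)$ and update the trackers.
7. **end for**

---

The function in line 4 is continuous and piecewise linear. It is nonpositive at $-1$ and nonnegative at $1$, so a root exists and can be found by sorting the breakpoints. With rank-one inverse updates, a round takes $O(n^2T^2\log^2T)$ arithmetic operations.

### B. Dynamic Regret Bound

**Assumption 1 (The ARIMA model):** For all $t$: (i) $\mathbb E_{t-1}\epsilon_t=0$, $|\epsilon_t|\le1$, and $|Y_t|\le1$; (ii) $|\alpha_t^i|\le1$ for all $i$; (iii) $\sum_j|\beta_t^j|\le1-\xi$, where $\xi\in(0,1)$.

**Assumption 2 (The loss function):** (i) On $[-1,1]$, each $\ell_t$ is differentiable, $L$-Lipschitz, and $\rho$-exp-concave. (ii) There are unknown constants $c^\star$ and $\Lambda$ such that $a_t^\star:=\mu_t+c^\star\in[-1,1]$ and $|\bar\ell_t'(a)|\le\Lambda|a-a_t^\star|$ for all $t$ and $a\in[-1,1]$.

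The conditions on the coefficients are those of [1]. Bounded data take the place of the gradient bound in [1], and any known bound can be rescaled to one.

Assumption 2(ii) makes $a_t^\star$ a minimizer of $\bar\ell_t$. Reference [1] also uses this property, with $c^\star=0$, but the smoothness constant $\Lambda$ is an addition. The quadratic loss satisfies Assumption 2 for every noise, with $(L,\rho,\Lambda,c^\star)=(4,\frac18,2,0)$. For i.i.d. noise, part (ii) holds for any fixed convex function of the error that has a Lipschitz derivative and is minimized at zero.

For a positive function $h$ on $(0,1]$, define

$$\Psi_T(V;h)=\sup_{0<\delta\le1}\min\Big\{T\delta^2,\ \frac{V\delta}{h(\delta)}\Big\}.\tag{6}$$

To interpret (6), note that the path can make $V/\delta$ moves of size $\delta$. If each goes unnoticed for $1/h(\delta)$ rounds, each costs $\delta^2/h(\delta)$.

We call $h$ *admissible* in each of the following cases.

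**(N1)** $h(\delta)=\delta^2$. This requires nothing further of the noise.

**(N2)** There is $x_0$ such that $\epsilon_t\ge x_0$ and $\mathbb P(\epsilon_t\le x_0+\delta\mid\mathcal F_{t-1})\ge h(\delta)$ for all $t$ and $\delta$, or the same holds for $-\epsilon_t$. The conditional laws may otherwise vary arbitrarily.

**(N3)** The noise is i.i.d. with distribution function $F$, and $h=h_F$, where (with $0/0=0$)

$$h_F(\delta)=\sup_x\frac{(F(x+\delta)-F(x))^2}{\min\{F(x+\delta),\,1-F(x)\}}.$$

**Theorem 1 (Dynamic Regret Bound):** Let Assumptions 1 and 2 hold. For every admissible $h$, Algorithm 1 satisfies

$$\mathcal R_T\le C_1\log^2T+C_2\big(1+\Psi_T(V;h)\big)\log T,\tag{7}$$

where $C_1=C(L+1/\rho)$, $C_2=C(L+\Lambda)K^4Dq/\xi$, and $C$ is an absolute constant.

From now on, $\tilde O$ hides factors polynomial in $p,q,1/\xi,L,\Lambda,1/\rho$, and $\log T$.

**Remark 1:** Suppose that $V\le T$ and $h(\delta)\ge c_0\delta^\kappa$ for a constant $c_0>0$. Maximizing in (6) gives

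$$\mathcal R_T=\begin{cases}\tilde O(1+V),&\kappa\le1,\\[2pt] \tilde O\big(1+T^{\frac{\kappa-1}{\kappa+1}}V^{\frac2{\kappa+1}}\big),&1\le\kappa\le2.\end{cases}\tag{8}$$

The value $\kappa=2$ is always available. It gives the rate $T^{1/3}V^{2/3}$ that follows from [2]–[6] through Lemma 4 below. Every $\kappa<2$ improves the path term by a power of $T/V$.

**Remark 2:** Suppose the losses are $\rho$-exp-concave on an interval containing the forecasts of two methods. Exponential weighting of the two then loses at most $(\log2)/\rho$ to the better one, on every sample path. Thus (7) can be held together with the guarantee of [1] in terms of minimizers, or with that of [6], which has better dimension dependence and does not need Assumption 2(ii).

We next address optimality. Let $H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$ be the Hellinger distance, with densities taken relative to any dominating measure. For a law $F$, let $H(u)$ be the distance between $F$ and its shift by $u$. Put $\bar H(\delta)=\sup_{|u|\le\delta}H(u)$.

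If $F$ is supported on $[-1,1]$ and $\delta\le1$, some half-open interval of length $\delta$ has mass at least $\delta/3$. Since total variation distance is at most $H$,

$$H(u)\ge\tfrac13\min\{|u|,1\},\qquad \delta^2/9\le h_F(\delta)\le1.\tag{9}$$

**Theorem 2 (Lower Bound for Each Noise Law):** Let the loss be quadratic. Let the noise be i.i.d. with any zero-mean law $F$ on $[-\frac12,\frac12]$ of variance $\nu>0$. For every forecaster, even one that knows $F$ and $V$, some model satisfying (2) and Assumption 1 has

$$\mathcal R_T\ge\frac{\nu^3}{64}\,\Psi_T(V;\bar H^2).\tag{10}$$

If $F$ has a log-concave density, then also

$$\Psi_T(V;h_F)\le1+2\log(9eT)\,\Psi_T(V;\bar H^2).\tag{11}$$

Hence Algorithm 1 is optimal in $T$ and $V$, up to logarithms, for each such log-concave law. For other laws, threshold scores can overlook features inside the support. The next theorem covers these at a computational cost.

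**Theorem 3 (Beyond Log-Concave Noise):** Let Assumptions 1 and 2 hold. Let the noise be i.i.d. with a density such that, for some $A\ge2$,

$$\bar H(\delta/A)\le\tfrac12\inf_{|u|\ge\delta}H(u)\qquad\text{for all }\delta\in(0,1].\tag{12}$$

Add the trackers of Appendix E to Algorithm 1. They use no knowledge of $F$, $A$, or $V$. Then (7) still holds, and

$$\mathcal R_T=\tilde O\big(\Psi_T(1+V;\bar H^2)\big),$$

with a constant that depends on $A$.

Since $\Psi_T(1+V;h)\le2\Psi_T(V;h)$ for $V\ge1$, this matches (10) in that range. We do not claim that the added trackers run in polynomial time.

## IV. Proof of Theorem 1

We count, at each scale $\delta$, the rounds on which a suitable tracker errs by more than $\delta/2$. We then show that each such round costs only $O(\delta^2)$. Lemmas 4–6 are proved in Appendices A–C.

The first lemma removes the unobserved noise from the predictor.

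**Lemma 4:** Let Assumption 1 hold and let $\sigma\ge1/T$. There is a deterministic partition of $\{1,\dots,T\}$ into at most $1+4DqV/(\xi\sigma)$ intervals with the following property. On each interval, some deterministic vector $\pi$ with $\|\pi\|_1\le D$ satisfies $|\mu_t-\pi^\top z_t|\le\sigma$.

A tracker *misses* round $t$, at scale $\delta$ and with bias $c$, if it is silent or $|g_t-\mu_t-c|>\delta/2$.

**Lemma 5:** Let Assumptions 1 and 2 hold, and run Algorithm 1 with any finite family of trackers. For each $\delta\in\mathcal D$, select a tracker and a bias $c\in[-2,2]$, and let $N(\delta)$ be the expected number of misses. Then, for an absolute constant $C$,

$$\mathcal R_T\le C\Big(\frac{|\mathcal D|\log|\mathcal B|}{\zeta}+\Lambda+(L+\Lambda)\sum_{\delta\in\mathcal D}\delta^2N(\delta)\Big).$$

The selection may be random, provided that $\mathcal F_{t-1}$ determines whether the selected tracker is silent at time $t$ and, if it is not, determines the selected pair.

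We now say when a score is informative. For a bias $c$ and $y\in\mathbb R$, put

$$\bar\psi_t(y)=\mathbb E_{t-1}\psi(\epsilon_t-c+y),\qquad Q_t(y)=\frac\gamma v\Big(v+\mathbb E_{t-1}\psi(\epsilon_t-c+y)^2\Big).$$

The score is *valid* with bias $c$ if, for all $t$,

$$\operatorname{sign}(y)\bar\psi_t(y)\ge\tfrac13Q_t(y)\ \text{ for }|y|>\sigma,\qquad|\bar\psi_t(y)|\le4Q_t(y)\ \text{ for }|y|\le\sigma.\tag{13}$$

**Lemma 6:** Let Assumption 1 hold, let $\delta\in\mathcal D$, and suppose $\sigma=\delta/(2400K)\ge1/T$. If a score is valid with bias $c\in[-2,2]$, its Newton tracker has

$$N(\delta)\le1+\Big(1+\frac{4DqV}{\xi\sigma}\Big)\frac{128K^2v}{\gamma^2}.$$

**Lemma 7:** Let Assumption 1 hold. The linear score is valid with bias $0$, and it has $\gamma^2/v=\sigma^2/4$. In cases (N2) and (N3), either $T<6/h(2\sigma)$, or some threshold score is valid with a bias in $[-2,2]$ and has $\gamma^2/v\ge h(2\sigma)/72$.

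*Proof:* For the linear score, $\bar\psi_t$ is nondecreasing and equals $y/2$ on $[-1,1]$. Also $\gamma\le Q_t\le2\gamma$. This gives (13).

Let $F_t$ be the conditional distribution function of $\epsilon_t$. In cases (N2) and (N3) there are $x$ and $0\le\tau_-<\tau_+\le1$ such that, with $\Gamma=\tau_+-\tau_-$,

$$F_t\le\tau_-\text{ on }(-\infty,x),\qquad F_t\ge\tau_+\text{ on }(x+2\sigma,\infty),\qquad\frac{\Gamma^2}{\min\{\tau_+,1-\tau_-\}}\ge\frac{h(2\sigma)}2.$$

In (N2), take $(\tau_-,\tau_+)=(0,h(2\sigma))$ for a lower endpoint and $(1-h(2\sigma),1)$ for an upper one. In (N3), take $(F(x),F(x+2\sigma))$ at a point $x$ attaining at least half the supremum.

The last displayed inequality implies $\Gamma\ge h(2\sigma)/2$. So $\Gamma<3/T$ gives the first alternative.

Otherwise, choose a grid value $\tau$ in the middle third of $[\tau_-,\tau_+]$ and a power of two $\gamma\in(\Gamma/6,\Gamma/3]$. Then $\frac1{2T}\le\gamma\le v\le\min\{\tau_+,1-\tau_-\}$. Thus this score is in our family, and $\gamma^2/v\ge h(2\sigma)/72$. Put $c=x+\sigma$. Since $|\epsilon_t|\le1$, we have $|c|\le1+\sigma$.

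Direct calculation gives $\bar\psi_t(y)=\tau-F_t(c-y)$ and

$$\mathbb E_{t-1}\psi^2=\tau(1-\tau)-(1-2\tau)\bar\psi_t\le v+|\bar\psi_t|.$$

For $|y|>\sigma$ we have $\operatorname{sign}(y)\bar\psi_t\ge\Gamma/3\ge\gamma$. Hence $Q_t\le2\gamma+|\bar\psi_t|\le3|\bar\psi_t|$.

Now let $|y|\le\sigma$. In (N3), $|\bar\psi_t|\le2\Gamma/3\le4\gamma\le4Q_t$. In (N2), $v\le2\Gamma/3\le4\gamma$. Moreover, $|\psi|\in\{v,1-v\}$ implies $|\psi|\le v+\psi^2$. Hence $|\bar\psi_t|\le(v/\gamma)Q_t\le4Q_t$. ∎

We now prove (7). If $T<(4800K)^2$, it follows from $\mathcal R_T\le2LT$. Otherwise $\sigma\ge1/T$ at every scale, because $2^{-J}\ge1/(2\sqrt T)$.

At each scale select the better of the trackers in Lemma 7. Lemma 6 and the trivial bound $N(\delta)\le T$ give, in all cases,

$$N(\delta)\le C\,\frac{K^2Dq}{\xi}\,\min\Big\{T,\ \frac{1+V/\sigma}{\max\{\sigma^2,h(2\sigma)\}}\Big\}.$$

Multiplying by $\delta^2=(2400K\sigma)^2$ yields

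$$\delta^2N(\delta)\le C'\frac{K^4Dq}{\xi}\Big(1+\min\Big\{T\sigma^2,\frac{V\sigma}{h(2\sigma)}\Big\}\Big)\le C'\frac{K^4Dq}{\xi}\big(1+\Psi_T(V;h)\big).$$

Both $|\mathcal D|$ and $\log|\mathcal B|$ are $O(\log T)$. Lemma 5 now gives (7). ∎

## V. Examples

We evaluate the bounds for quadratic loss and $1\le V\le T$. Constants may depend on the noise law.

### A. Noise with a Sharp Endpoint

Uniform and truncated Gaussian noise satisfy (N2) with $h(\delta)=c_0\delta$. So does any adaptively chosen sequence of zero-mean laws whose densities are bounded below near a common endpoint. The regret is then $\tilde O(V)$. In particular, a path of bounded length costs only polylogarithmic regret, whereas the earlier general bounds give $T^{1/3}$.

The same rate holds for i.i.d. noise with an atom, since $h_F$ is then bounded below. No nondegenerate law allows a better rate: $\bar H^2\le2$, so (10) is $\Omega(V)$.

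For $1<\kappa<2$, consider the density $f(x)\propto(\frac14-x^2)_+^{\kappa-1}$. It satisfies (N2) with $h(\delta)=c_0\delta^\kappa$. At distance $y$ from the boundary, $|(\sqrt f)'|=O(y^{(\kappa-3)/2})$. Therefore

$$\bar H(\delta)^2=O\Big(\delta^\kappa+\delta^2\int_\delta^1y^{\kappa-3}\,dy\Big)=O(\delta^\kappa),$$

and (8) is tight. For the semicircle law, $\kappa=3/2$ and the rate is $T^{1/5}V^{4/5}$.

### B. Other Noise Laws

If $F$ has finite Fisher information, then $\bar H(\delta)=O(\delta)$. In this case Theorem 2 shows that $T^{1/3}V^{2/3}$ cannot be improved.

Suppose that a density has $H(u)^2\asymp|u|^\kappa$ near zero, with $0<\kappa\le2$. By (9), condition (12) holds. Theorems 2 and 3 then show that (8) is the minimax rate, whether or not the density is known. For example, if $\sqrt f$ has finitely many Lipschitz pieces and at least one jump, then $\kappa=1$. The regret is $\tilde\Theta(V)$ wherever the jump lies.

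## VI. Concluding Remarks

The dynamic regret of time-varying ARIMA prediction depends on how quickly a shift of the noise can be detected. One polynomial-time method attains the optimal dependence on $T$ and $V$ for each bounded log-concave law, and its endpoint guarantees survive adversarial changes of the law.

The improvement concerns $T$ and $V$. The numerical constants and the dependence on the model order are large, and we report no experiments. An efficient version of Theorem 3, an extension to unbounded series, and matching bounds for every noise law remain open.

## Appendix

### A. Proof of Lemma 4

View $\alpha_t$ and $\beta_t$ as elements of $\ell_1(\mathbb N)$, and let $U$ be the right shift. Define

$$\pi_t=\alpha_t+\beta_t-\sum_{j=1}^q\beta_t^jU^j\pi_{t-j}.\tag{14}$$

For $t\le1$, use the coefficients of time $1$, and let $\pi_t$ be the fixed point of the resulting contraction. Substituting $\epsilon_s=Y_s-\mu_s$ in (1) and using induction gives

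$$\mu_t=\sum_{k\ge1}\pi_t^kY_{t-k},\qquad\|\pi_t\|_1\le D.$$

Let $E(k)=\sup_t\sum_{l>k}|\pi_t^l|$. By (14), $E(k)\le(1-\xi)E(k-q)$ for $k\ge p+q$. Hence $E(p+m)\le D(1-\xi)^{m/q}\le1/(2T)$.

Let $\Delta_t=\|\pi_t-\pi_{t-1}\|_1$, which is zero for $t\le1$. Subtracting consecutive instances of (14) gives

$$\Delta_t\le2DV_t+\sum_j|\beta_t^j|\Delta_{t-j}.$$

Put $\vartheta=1-\xi/q$, so that $\vartheta^q\ge1-\xi$. Induction gives $\Delta_t\le2D\sum_{s=2}^t\vartheta^{t-s}V_s$. Therefore $\sum_t\Delta_t\le2DqV/\xi$.

Starting from $s=1$, open a new interval at the first $t$ with $\|\pi_t-\pi_s\|_1>\sigma/2$, and repeat. This creates at most $1+4DqV/(\xi\sigma)$ intervals. On the interval that starts at $s$, let $\pi$ consist of the first $p+m$ coordinates of $\pi_s$. Its error is at most $\sigma/2+1/(2T)\le\sigma$. ∎

### B. Proof of Lemma 5

Line 4 keeps $\sum_bW_t^b$ equal to $|\mathcal B|$. The weights stay positive because $|\zeta S_t^b\ell_t'|\le1/64$. Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, we obtain on every sample path and for every $b$

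$$\sum_t\Big(S_t^b(a_t)\ell_t'(a_t)-\zeta S_t^b(a_t)^2\ell_t'(a_t)^2\Big)\le\frac{\log|\mathcal B|}\zeta.\tag{15}$$

Put $e_t=|a_t-a_t^\star|$ and $G_t=|\bar\ell_t'(a_t)|\le\Lambda e_t$. By convexity, $\bar\ell_t'(a_t)(a_t-a_t^\star)=G_te_t$ and $\mathcal R_T\le\mathbb E\sum_tG_te_t$.

For a $\rho$-exp-concave, $L$-Lipschitz function on an interval of length $2$, [15, Lemma 3] gives

$$\ell_t(a')\ge\ell_t(a)+\ell_t'(a)(a'-a)+2\zeta\,\ell_t'(a)^2(a'-a)^2.$$

Take $a=a_t$ and $a'=a_t^\star$, apply $\mathbb E_{t-1}$, and use $\bar\ell_t(a_t^\star)\le\bar\ell_t(a_t)$. This yields

$$\zeta e_t\,\mathbb E_{t-1}\ell_t'(a_t)^2\le G_t/2.\tag{16}$$

Since $\mu_1=0$, we have $|c^\star|\le1$. For each $\delta$, take the bettor with scale $\delta$, the selected tracker, and an offset nearest to $c^\star-c$. Its stake $S=S_t^b(a_t)$ is $\mathcal F_{t-1}$-measurable. The conditional mean of its summand in (15) is therefore

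$$\Xi_{t,\delta}=S\bar\ell_t'(a_t)-\zeta S^2\,\mathbb E_{t-1}\ell_t'(a_t)^2.$$

Suppose the tracker does not miss. Then $|\tilde g_t-a_t^\star|\le\delta$. By (5), $S\ne0$ implies that $e_t>\delta$ and that $S$ has the sign of $a_t-a_t^\star$. Also, $|S|=\delta$ when $e_t\ge4\delta$. So (16) gives

$$\Xi_{t,\delta}\ge\tfrac12|S|G_t\ge\tfrac12\delta G_t\mathbf 1\{e_t\ge4\delta\}.$$

If the tracker misses, then $\Xi_{t,\delta}\ge-\delta G_t-L\delta^2$.

Let $M_t$ be the largest scale with a miss at time $t$, or zero if there is none. The scales with a miss sum to at most $2M_t$, and their squares sum to at most $2M_t^2$. The scales with $4\delta\le e_t$ sum to at least $e_t/8-2^{-J}$. With $y_t=2^{-J}+3M_t$, it follows that

$$\sum_\delta\Xi_{t,\delta}\ge\tfrac1{16}G_te_t-G_ty_t-2LM_t^2\ge\tfrac1{32}G_te_t-32\Lambda y_t^2-2LM_t^2.$$

The last step holds because either $y_t\le e_t/32$ or $G_t\le32\Lambda y_t$.

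Sum over $t$, take expectations, and apply (15). The bounds $T4^{-J}\le1$ and $\mathbb E\sum_tM_t^2\le\sum_\delta\delta^2N(\delta)$ finish the proof. ∎

### C. Proof of Lemma 6

*Step 1: each copy updates rarely.* Sums in this proof run over the update rounds of one copy. Since $\gamma\le v\le1$ and $|\psi|\le1$, we have $K\eta\le1/32$ and $K\lambda_t\le1/64$.

An update multiplies $\det P$ by $1+\lambda_t$. It raises the trace by at most $16n/\delta^2\le64nT$. Since $\det P\le(\operatorname{tr}P/n)^n$,

$$\sum\lambda_t\le2\sum\log(1+\lambda_t)\le2n\log\big(1+256(D+2)^2T^2\big)\le K.\tag{17}$$

Consequently $\sum\eta^2(v+\psi_t^2)\le1/8$. In particular, the copy makes at most $1/(8\eta^2v)=128K^2v/\gamma^2$ updates.

*Step 2: its ellipsoid contains the local model.* Fix an interval $I$ from Lemma 4, with vector $\pi$, and a copy started in $I$. Put $\theta=(\pi,c)$ and

$$\Phi_t=\|\hat\theta_t-\theta\|_{P_t}^2,\qquad u_t=(\theta-\hat\theta_t)^\top x_t/w_t.$$

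Initially $\Phi\le1/4$. By Cauchy–Schwarz, $u_t^2\le\Phi_t$. Expanding (4) and using $P_{t+1}\succeq P_t$ gives

$$\Phi_{t+1}\le\Phi_t+\lambda_tu_t^2-2\eta\psi_tu_t+\eta^2\psi_t^2.$$

Define $Z_t=K\lambda_tu_t^2-2K\eta\psi_tu_t-\lambda_t/4$. By Step 1,

$$\Phi_{t+1}\le\frac58+\frac1K\sum_{s\le t}Z_s.\tag{18}$$

Consider an update round $t\in I$ with $\Phi_t\le1$. Then $|Z_t|\le1$. Since $4K^2\eta^2\psi_t^2\le K\lambda_t/2$,

$$Z_t^2\le3\Big(\tfrac1{64}K\lambda_tu_t^2+\tfrac12K\lambda_tu_t^2+\tfrac1{16}\lambda_t^2\Big)\le\tfrac53K\lambda_tu_t^2+\tfrac18\lambda_t.$$

The residual in (4) is $\epsilon_t-c+y$, where $y=\mu_t+c-\hat\theta_t^\top x_t$. Lemma 4 gives $|y-u_tw_t|\le\sigma$. Write $Q=Q_t(y)$ and $\bar\psi=\bar\psi_t(y)$, so that $\mathbb E_{t-1}\lambda_t=\eta Q/4$. The inequality $e^Z\le1+Z+Z^2$ now yields

$$\mathbb E_{t-1}e^{Z_t}-1\le\eta\Big(\tfrac23KQu_t^2-2K\bar\psi u_t-\tfrac1{32}Q\Big).\tag{19}$$

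If $|y|>\sigma$, then $u_t$ has the sign of $y$. By (13), $\bar\psi u_t\ge Q|u_t|/3\ge Qu_t^2/3$, so the right side of (19) is nonpositive.

If $|y|\le\sigma$, then $|u_t|\le8\sigma/\delta=1/(300K)$. By (13), the right side is at most $\eta Q(9K|u_t|-\frac1{32})\le0$.

Thus $\exp(\sum Z_s)$, stopped when $\Phi$ first exceeds $1$ or $I$ ends, is a nonnegative supermartingale with initial value $1$. By (18) and the maximal inequality, $\Phi$ exceeds $1$ during $I$ with probability at most $e^{-3K/8}\le T^{-2}$.

*Step 3: counting misses.* There are $T$ copies. With probability at least $1-1/T$, each has $\Phi\le1$ for the rest of the interval in which it starts. Work on this event.

Let $t\in I$, and suppose that the copy started at the beginning of $I$ is confident at time $t$. Then the most recently started confident copy also started in $I$. Its output satisfies

$$|g_t-\mu_t-c|\le w_t\sqrt{\Phi_t}+\sigma\le\delta/2.$$

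So every miss in $I$ is an update round of the first copy of $I$. Step 1 and Lemma 4 bound the number of such rounds. The exceptional event adds at most $1$ to the expectation. ∎

### D. Proof of Theorem 2

*Proof of (10).* We use Assouad's method. By conditioning on its random seed, we may take the forecaster to be deterministic.

Fix $\delta\in(0,1]$ and let $k=1+\lfloor\nu^2/(4\bar H(\delta)^2)\rfloor$. Starting at time $2$, lay out $1+\lfloor2V/\delta\rfloor$ consecutive blocks of length $k$, cut off at time $T$. On each block, independently, let $\alpha_t^1$ be $0$ or $\delta/2$ with equal probability. Extend this path constantly before the first block and after the last. Set all other coefficients to zero. Then (2) holds, and $|Y_t|\le1$ by induction.

Fix a time $t$ in a block, and condition on the coefficients of the earlier blocks. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $(Y_1,\dots,Y_{t-1})$ under the two values for the current block. They differ in at most $k-1$ transitions, each by a shift of size at most $\delta$.

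The Hellinger affinity of each such transition is at least $1-\bar H(\delta)^2/2$. Integrating successively gives

$$H(\mathbb P_0,\mathbb P_1)^2\le(k-1)\bar H(\delta)^2\le\nu^2/4.$$

So the total variation distance is at most $\nu/2$.

The regret at time $t$ is $\mathbb E(a_t-\alpha_t^1Y_{t-1})^2$. We have $a^2+(a-y)^2\ge y^2/2$, $\int Y_{t-1}^2\,d\mathbb P_0\ge\nu$, and $Y_{t-1}^2\le1$. Hence the average regret at time $t$ is at least

$$\frac{\delta^2}{16}\int Y_{t-1}^2\,d(\mathbb P_0\wedge\mathbb P_1)\ge\frac{\nu\delta^2}{32}.$$

The number of rounds covered by the blocks is at least

$$\min\Big\{T-1,\frac{2Vk}\delta\Big\}\ge\frac{\nu^2}2\min\Big\{T,\frac V{\delta\bar H(\delta)^2}\Big\}.$$

So some path has regret at least $\frac{\nu^3}{64}\min\{T\delta^2,V\delta/\bar H(\delta)^2\}$.

It remains to pass to the supremum in (6). For $V=0$ there is nothing to prove. For $V>0$, values of $\delta$ that nearly attain the supremum are bounded away from zero. Since $\nu\le1/4$, the count above has slack in its first entry. It also has slack in the per-round bound: $|Y_{t-1}|\le1-2^{-T}$ by induction, which improves the factor $\nu/2$ in the integral by a fixed positive amount. A near-maximizing $\delta$ therefore gives (10).

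*Proof of (11).* Let $f$ be the density, let $0<u\le\delta$, and put $f_u=f(\cdot-u)$ and $h=h_F(\delta)$. By log-concavity, $f_u/f$ is nondecreasing on $\{f>0\}$. For $\lambda\in(0,1)$, the set $\{f>0,\ 1-f_u/f>\lambda\}$ is therefore an initial segment of the support.

If this segment has positive mass and right endpoint $x$, then $F(x)-F(x-\delta)\ge F(x)-F(x-u)\ge\lambda F(x)$. Its mass $F(x)$ is thus at most $h/\lambda^2$. Consequently

$$\int_{f>f_u}(\sqrt f-\sqrt{f_u})^2\le\int f\,(1-f_u/f)_+^2\le\int_0^12\lambda\min\{1,h/\lambda^2\}\,d\lambda=h\log\frac eh.$$

Reflection leaves $h_F$ unchanged and gives the same bound on $\{f_u>f\}$. So $\bar H(\delta)^2\le2h\log(e/h)$.

For $\delta\ge T^{-1/2}$, (9) gives $\log(e/h)\le\log(9eT)$. Smaller values of $\delta$ contribute at most $1$ to (6). ∎

### E. Proof of Theorem 3

We estimate the conditional density of $Y_t$ and align it with the estimate from a reference round. At resolution $\sigma$, describing the noise shape takes about $1/\sigma$ parameters. So does describing a path of unit length, which explains the term $1+V$.

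*Step 1: a net of noise shapes.* Fix powers of two $\sigma,r\in[1/T,1]$. Let $\mathcal P$ be the set of densities on $[-1,1]$ with $\bar H(\sigma)\le r$. Discard the pair $(\sigma,r)$ if this set is empty.

Let $\Pi$ average a function over each of the $2/\sigma$ cells of length $\sigma$ in $[-1,1]$. For $f\in\mathcal P$ and $\varphi=\sqrt f$,

$$\|\varphi-\Pi\varphi\|_2^2=\frac1{2\sigma}\sum_{\text{cells }I}\iint_{I^2}(\varphi(x)-\varphi(y))^2\,dx\,dy\le\frac1{2\sigma}\int_{-\sigma}^\sigma H(u)^2\,du\le r^2.$$

Let $\mathcal N\subset\mathcal P$ be a maximal set with pairwise distances greater than $3r$. The projected square roots of its elements are $r$-separated in a unit ball of dimension $2/\sigma$. Hence $|\mathcal N|\le(3/r)^{2/\sigma}$. By maximality, $\mathcal N$ is a $3r$-net of $\mathcal P$.

*Step 2: the trackers.* Let $\Theta=(\frac1{nT}\mathbb Z\cap[-D,D])^{n-1}$. A hypothesis $i$ consists of a density $f^i\in\mathcal N$ and a path $(\theta_t^i)\in\Theta^T$. It predicts the density $f_t^i=f^i(\cdot-z_t^\top\theta_t^i)$.

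The prior $\omega_1$ draws $f^i$ uniformly from $\mathcal N$ and $k$ uniformly from $\{1,\dots,T\}$. It then draws a path uniformly from those with at most $k$ constant pieces, of which there are at most $(T|\Theta|)^k$.

Let $\phi_t^{ij}=(f_t^i-f_t^j)/(f_t^i+f_t^j)$, with $0/0=0$, if $H(f_t^i,f_t^j)>50r$. Otherwise let $\phi_t^{ij}=0$. Update

$$\omega_{t+1}^i=\omega_t^i\Big(1+\frac18\sum_j\omega_t^j\phi_t^{ij}(Y_t)\Big).$$

By antisymmetry, the weights remain a probability vector. Let $\hat f_t$ be a density $f_t^i$ whose closed ball of radius $50r$ has the greatest weight.

For each $(\sigma,r)$ and each $s\in\{1,\dots,T+1\}$, we add one tracker. It is silent before time $s$. From then on, it outputs the smallest minimizer $g_t\in[-2,2]$ of $u\mapsto H(\hat f_t,\hat f_s(\cdot-u))$. We still have $\log|\mathcal B|=O(\log T)$, so (7) remains true.

*Step 3: few bad rounds.* Suppose that the true density $f$ lies in $\mathcal P$, and write $f_t=f(\cdot-\mu_t)$. Round the path of Lemma 4 to $\Theta$. Its prediction error is then at most $2\sigma$. Pair it with a net point within $3r$ of $f$. Since $\bar H(2\sigma)\le2r$, this gives a deterministic hypothesis $*$ with

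$$H(f_t^*,f_t)\le5r\ \text{ for all }t,\qquad\log(1/\omega_1^*)=\tilde O\big((1+V)/\sigma\big).$$

Call $j$ *far* at time $t$ if $H(f_t^*,f_t^j)>50r$. For such $j$, put $\phi=\phi_t^{*j}$ and

$$\Delta=\int\frac{(f_t^*-f_t^j)^2}{f_t^*+f_t^j}\ge H(f_t^*,f_t^j)^2>2500r^2.$$

We have $\int\phi f_t^*=\Delta/2$ and $\|\phi\sqrt{f_t^*}\|_2\le\sqrt\Delta$. Since $|\phi|\le1$ and $H(f_t^*,f_t)\le0.1\sqrt\Delta$, also $\|\phi\sqrt{f_t}\|_2\le1.1\sqrt\Delta$. Cauchy–Schwarz gives

$$\Big|\int\phi\,(f_t-f_t^*)\Big|\le0.1\sqrt\Delta\cdot2.1\sqrt\Delta.$$

Thus $\mathbb E_{t-1}\phi(Y_t)\ge0.29\Delta$ and $\mathbb E_{t-1}\phi(Y_t)^2\le1.21\Delta$. By $\log(1+x)\ge x-x^2$ and Jensen's inequality,

$$\mathbb E_{t-1}\log\frac{\omega_{t+1}^*}{\omega_t^*}\ge\Big(\frac{0.29}8-\frac{1.21}{64}\Big)2500r^2\sum_{j\text{ far}}\omega_t^j\ge2r^2\sum_{j\text{ far}}\omega_t^j.$$

Call round $t$ *bad* if the far hypotheses have weight at least $1/2$, and *good* otherwise. This is determined by $\mathcal F_{t-1}$. Since $\omega_{T+1}^*\le1$,

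$$\mathbb E\,\#\{\text{bad rounds}\}\le r^{-2}\log(1/\omega_1^*)=\tilde O\Big(\frac{1+V}{\sigma r^2}\Big).\tag{20}$$

*Step 4: alignment.* On a good round, the balls around $\hat f_t$ and $f_t^*$ each have weight above $1/2$, so they intersect. Hence $H(\hat f_t,f_t)\le105r$.

Let $s$ be the first good round, or $T+1$ if there is none. Select tracker $s$, with bias $-\mu_s$ if $s\le T$ and bias $0$ otherwise. This selection meets the measurability condition of Lemma 5.

On any good round $t$, the shift $\mu_t-\mu_s$ aligns $\hat f_s$ with $\hat f_t$ to within $210r$. So does the minimizer $g_t$. The triangle inequality gives

$$H(g_t-\mu_t+\mu_s)\le420r.\tag{21}$$

*Step 5: choice of parameters.* Increasing $A$ preserves (12), so take $A$ to be a power of two. Fix $\delta\in\mathcal D$. By (12) and the subadditivity of $\bar H$,

$$\inf_{|u|\ge\delta/2}H(u)\ge2\bar H\Big(\frac\delta{2A}\Big)\ge\frac{\bar H(\delta)}A,\qquad\bar H(\delta/A^l)\le2^{-l}\bar H(\delta)\quad(l\ge1).$$

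Choose a power of two $r$ with $\bar H(\delta)/(1000A)<r\le\bar H(\delta)/(500A)$. Set $\sigma=\delta/A^l$, where $l=\lceil\log_2(1000A)\rceil$.

By (9), both $r$ and $\sigma$ are at least $1/T$ once $T$ exceeds a constant depending only on $A$. Smaller horizons are covered by $\mathcal R_T\le2LT$.

With these choices, $\bar H(\sigma)\le r$, so $f\in\mathcal P$. Also $420r<\bar H(\delta)/A$, so (21) shows that no good round is a miss. By (20) and $N(\delta)\le T$,

$$\delta^2N(\delta)=\tilde O\Big(\min\Big\{T\delta^2,\frac{(1+V)\delta}{\bar H(\delta)^2}\Big\}\Big).$$

Apply Lemma 5. Its remaining terms are absorbed because $\Psi_T(1+V;\bar H^2)\ge1/2$. ∎
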